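\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}_{\mathcal{D}}}
\newcommand{\lce}{\ell_{\bm{\gamma},\mathsf{ce}}}
\newcommand{\Rce}{\widehat{\mathcal{R}}_{\mathcal{D}}^{\bm{\gamma},\mathsf{ce}}}

\title{Bounding Class-Sensitive Risk via Clipped Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be much less accurate on some classes than on others, even when its training data are balanced. \citet{zhu2026} study this effect through a risk bound involving a class-wise rescaled cross-entropy and the empirical feature spread of each class. Their proof passes through a ramp loss, the multi-class margin and a vector contraction inequality. In this work, we give a proof that needs none of the three. We clip the softmax odds against the true label at one. The resulting loss lies between the 0-1 loss and the base-two cross-entropy, and two scalar contractions reduce it to one linear function for each pair of classes. The argument recovers the full bound, lowers its leading factor from $4\sqrt2K$ to $4(K-1)$ for $K$ classes, and does not require balanced classes. McDiarmid's inequality is the only result quoted without proof.
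\end{abstract}

\section{Introduction}

Classes with widely spread features tend to be harder to learn. The main theorem of \citet[Proposition~1]{zhu2026} expresses this as a learning guarantee. Take a linear head with weight norms at most $\Lambda$, class margins $\gamma_1,\dots,\gamma_K$, and a balanced sample of size $N$. Then, with probability at least $1-\delta$, every such classifier $f$ satisfies
\begin{equation}\label{eq:source}
\mathcal{R}(f)\le \frac{\Rce(f)}{\ln 2}
+\frac{4\sqrt2\,\Lambda K}{\sqrt N}\sqrt{\sum_{k=1}^K\frac{\|\hat{\bm\mu}_k\|_2^2+\|\hat{\mathbf s}_k\|_2^2}{\gamma_k^2}}
+3\sqrt{\frac{\ln(2/\delta)}{2N}} .
\end{equation}
Here $\hat{\bm\mu}_k$ and $\|\hat{\mathbf s}_k\|_2^2$ are the empirical mean and variance of the features of class $k$. The last term appears as $\mathcal O(1/\sqrt N)$ in their statement; its explicit value comes from their Lemma~1.

The work in such a bound lies in passing from two classes to many. The multi-class margin contains a maximum over the competing labels, and that maximum has to be taken apart. Yet Eq.~\eqref{eq:source} never mentions this margin. Its empirical term is a cross-entropy, which is built from a \emph{sum} over the competing labels, and Rademacher averages are subadditive. The one obstacle is that the summands are exponentials and hence not Lipschitz. Clipping removes it: once a sum of non-negative terms is clipped at one, each term can be clipped at one without changing the result.

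This observation gives (1) \textbf{a simpler proof}, whose whole multi-class part is one chain of four inequalities (Section~\ref{app:pairs}); and (2) \textbf{a slightly stronger statement}, with smaller constants and arbitrary class sizes (Proposition~\ref{prop:main}).

\section{Related Work}

\noindent\textbf{Multi-class margin bounds.}
\citet{kp2002} split the sample by true label, as we do, and bound the complexity of a maximum. \citet{kms2014} and \citet{mr2015} improve the resulting dependence on the number of classes from quadratic to linear. A second route is the vector contraction inequality of \citet{maurer2016} and \citet{cortes2016}. \citet{zhu2026} take this route, with a class-dependent margin bound close to that of \citet{cortes2025}. The work nearest in spirit to ours is \citet{dogan2012}, which extends binary bounds to many classes with a sum of margin violations as the empirical term. Section~\ref{sec:compare} gives a detailed comparison.

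\medskip\noindent\textbf{Borrowed ingredients.}
The sum of exponentials below is a familiar loss in multi-class boosting, and its compositions with concave functions, cross-entropy among them, are studied by \citet{mao2023}. Lemma~\ref{lem:dev} is the classical Rademacher bound \citep{koltchinskii2001,bbl2002,bm2002}. Lemma~\ref{lem:con} is the contraction principle of \citet{lt1991}, with the proof of \citet{mz2003}. Our contribution is the double clipping, which makes these two scalar facts sufficient for Eq.~\eqref{eq:source}.

\section{Method}\label{sec:method}

\noindent\textbf{Setup.}
Let $\mathbb P$ be a distribution on $\mathcal X\times[K]$, with $K\ge2$. The sample $\D=(Z_1,\dots,Z_N)$, $Z_i=(\vx_i,y_i)$, consists of independent examples whose laws average to $\mathbb P$. This includes i.i.d.\ sampling. For uniform class priors, it also includes drawing exactly $N/K$ examples from each class. Fix a measurable encoder $\phi:\mathcal X\to\mathbb R^d$ and margins $\gamma_1,\dots,\gamma_K>0$. As in the proof of \citet{zhu2026}, neither depends on $\D$. The hypothesis set is
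\[
\F=\{(\vx,y)\mapsto \vw_y^\top\phi(\vx)\ :\ \|\vw_y\|_2\le\Lambda\text{ for all }y\}.
\]
A hypothesis $f$ predicts a label $\mathsf f(\vx)$ of highest score, under any fixed rule for ties. Its risk is $\mathcal R(f)=\mathbb P(\mathsf f(\vx)\ne y)$.

\medskip\noindent\textbf{Notations.}
Put $I_y=\{i:y_i=y\}$ and $N_y=|I_y|$. Let $\hat{\bm\mu}_y$ and $\|\hat{\mathbf s}_y\|_2^2$ be the averages of $\phi(\vx_i)$ and $\|\phi(\vx_i)-\hat{\bm\mu}_y\|_2^2$ over $I_y$, taken to be zero if $I_y$ is empty. With $\alpha_y=\|\hat{\bm\mu}_y\|_2^2+\|\hat{\mathbf s}_y\|_2^2$, expanding the square gives $\sum_{i\in I_y}\|\phi(\vx_i)\|_2^2=N_y\alpha_y$. The $\bm\gamma$-margin cross-entropy is
\[
\lce(f,\vx,y)=\ln\Big(1+\sum_{k\ne y}e^{t_k}\Big),\qquad
t_k=t_k(f,\vx,y)=\frac{(\vw_k-\vw_y)^\top\phi(\vx)}{\gamma_y},
\]
and $\Rce(f)$ is its average over $\D$.

\medskip\noindent\textbf{Clipped odds.}
The sum $\sum_{k\ne y}e^{t_k}$ is the softmax odds against the label $y$. Define
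\begin{equation}\label{eq:clip}
g(f,\vx,y)=\min\Big(1,\sum_{k\ne y}e^{t_k}\Big)=\min\Big(1,\sum_{k\ne y}h(t_k)\Big),
\qquad h(t)=\min(1,e^t).
\end{equation}
The two expressions agree: both equal $1$ if some $t_k\ge0$, and otherwise their summands coincide. Both $t\mapsto\min(1,t)$ and $h$ are $1$-Lipschitz on $\mathbb R$. Moreover,
\begin{equation}\label{eq:sandwich}
\mathbf 1(\mathsf f(\vx)\ne y)\ \le\ g\ \le\ \log_2(1+g)\ \le\ \frac{\lce}{\ln2}.
\end{equation}
The first inequality holds because an error forces some $t_k\ge0$. The second holds because the concave function $\log_2(1+s)$ equals $s$ at $s=0$ and $s=1$. The third follows from $g\le\sum_{k\ne y}e^{t_k}$.

\subsection{Comparison with Existing Proofs}\label{sec:compare}

\noindent\textbf{Routes through the margin.}
Both established routes start from a ramp function of the multi-class margin. They share with ours the deviation bound, a scalar contraction and the second-moment estimate for linear functions. The table lists what each needs in addition to reach Eq.~\eqref{eq:source}. Eqs.~\eqref{eq:clip} and \eqref{eq:sandwich} replace all of it.

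\begin{center}
\begin{tabular}{lp{0.62\textwidth}}
\toprule
Route & Additional steps\\
\midrule
Vector contraction & A Lipschitz estimate for the margin on $\mathbb R^K$; the vector contraction lemma, whose published proofs use an $N\times K$ array of signs and Khintchine's inequality; a comparison of the ramp with cross-entropy.\\[2pt]
Complexity of a maximum & An induction over the classes, with a contraction at each step; a device for excluding the true label from the maximum; a comparison of the ramp with cross-entropy.\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Unclipped sums.}
A plain sum of pairwise losses also splits over the classes, but it yields the wrong empirical term. At $f=0$ it equals $K-1$, whereas $\lce/\ln2=\log_2K$. The outer clip in Eq.~\eqref{eq:clip} repairs this. It also keeps the loss in $[0,1]$, so the confidence term does not depend on $K$ and the features need not be bounded.

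\section{Theoretical Analysis}

We first recall two classical facts about real-valued functions and then apply them to $g$.

\subsection{Preliminaries}

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and suprema run over $f\in\F$.

\begin{definition}[Rademacher average]
For a loss $\ell$, let $\Rad(\ell)=\E_\sigma\sup_f\sum_{i=1}^N\sigma_i\,\ell(f,Z_i)$. We do not divide by $N$.
\end{definition}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $\ell$ take values in $[0,1]$, be measurable in $(\vx,y)$ and be continuous in the weights. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\E_{Z\sim\mathbb P}\,\ell(f,Z)\le\frac1N\sum_{i=1}^N\ell(f,Z_i)+\frac2N\Rad(\ell)+3\sqrt{\frac{\ln(1/\delta)}{2N}}.
\]
\end{lemma}

\begin{lemma}[Scalar contraction]\label{lem:con}
For finitely many bounded functions $a_i:\F\to\mathbb R$ and a $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$,
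\[
\E_\sigma\sup_f\sum_i\sigma_i\psi(a_i(f))\le\E_\sigma\sup_f\sum_i\sigma_ia_i(f).
\]
\end{lemma}

Sections~\ref{app:dev} and \ref{app:con} contain their short proofs.

\subsection{Clipping Reduces the Bound to Pairs of Classes}

By Eq.~\eqref{eq:clip}, $g$ is a scalar contraction of a sum of scalar contractions of linear functions. Removing these layers in turn gives the next lemma, proved in Section~\ref{app:pairs}.

\begin{lemma}[Complexity of the clipped odds]\label{lem:pairs}
For every sample $\D$,
\[
\Rad(g)\le2\Lambda(K-1)\sum_{y=1}^K\frac{\sqrt{N_y\alpha_y}}{\gamma_y}.
\]
\end{lemma}

\begin{proposition}[Class-sensitive guarantee]\label{prop:main}
For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\mathcal{R}(f)\le \frac{\Rce(f)}{\ln 2}
+\frac{4\Lambda(K-1)}{\sqrt N}\sqrt{\sum_{k=1}^K\frac{\|\hat{\bm\mu}_k\|_2^2+\|\hat{\mathbf s}_k\|_2^2}{\gamma_k^2}}
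+3\sqrt{\frac{\ln(1/\delta)}{2N}} .
\]
In particular, Eq.~\eqref{eq:source} holds.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dev} to $g$. By Eq.~\eqref{eq:sandwich}, the expectation of $g$ is at least $\mathcal R(f)$, and its sample average is at most $\Rce(f)/\ln2$. Bound $\Rad(g)$ by Lemma~\ref{lem:pairs}. Since $\sum_yN_y=N$, Cauchy--Schwarz gives $\sum_y\sqrt{N_y\alpha_y}/\gamma_y\le\sqrt N\,(\sum_y\alpha_y/\gamma_y^2)^{1/2}$.
\end{proof}

\noindent\textbf{Remark.}
The complexity term depends on $\bm\gamma$ exactly as in Eq.~\eqref{eq:source}. The rule $\gamma_y\propto\alpha_y^{1/3}$ that \citet{zhu2026} derive from it is therefore unaffected.

\section{Conclusion}

The class-sensitive guarantee of \citet{zhu2026} follows from the same two lemmas as the textbook bound for two classes. Clipping the odds preserves the sum inside the cross-entropy and makes each summand Lipschitz, so the passage to $K$ classes needs only subadditivity of the supremum.

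\appendix

\section{Additional Discussions}

Nothing in this section is used in the proof of Proposition~\ref{prop:main}.

\medskip\noindent\textit{\textbf{Discussion 1:} Does the normalization of the class statistics matter?}

\citet{zhu2026} sample i.i.d.\ and also set $N_y=N/K$, although an i.i.d.\ sample need not be balanced. Proposition~\ref{prop:main} covers both exactly balanced sampling and i.i.d.\ sampling with the actual class sizes. A third reading is to sample i.i.d.\ and divide the class sums by $N/K$ regardless. Call the resulting statistics $\tilde{\bm\mu}_y$, $\|\tilde{\mathbf s}_y\|_2^2$ and $\tilde\alpha_y$. The triangle inequality and Cauchy--Schwarz give
\[
\sqrt{N_y\alpha_y}\le\sqrt{N_y}\,\|\tilde{\bm\mu}_y\|_2+\sqrt{N/K}\,\|\tilde{\mathbf s}_y\|_2\le\sqrt{(N_y+N/K)\,\tilde\alpha_y}.
\]
As $\sum_y(N_y+N/K)=2N$, the proof of Proposition~\ref{prop:main} then gives the factor $4\sqrt2(K-1)$. So Eq.~\eqref{eq:source} holds under this reading too.

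\medskip\noindent\textit{\textbf{Discussion 2:} Is the factor $K$ in Eq.~\eqref{eq:source} optimal?}

No. On balanced samples, the methods of \citet{kms2014} and \citet{maurer2016} give order $\sqrt K$. Lemmas~\ref{lem:dev} and \ref{lem:con} do so as well, at the cost of a smooth version of the usual induction for maxima. We have
\[
\ln(e^a+e^b)=\tfrac{a+b}2+\psi\big(\tfrac{a-b}2\big),\qquad\psi(t)=\ln(2\cosh t),
\]
and $\psi$ is $1$-Lipschitz. By Lemma~\ref{lem:con} and induction, the Rademacher average of a log-sum-exp is at most the sum of those of its arguments. Put $V=\sum_yN_y\alpha_y/\gamma_y^2$ and write $\lce=\ln\sum_ke^{f(\vx,k)/\gamma_y}-f(\vx,y)/\gamma_y$. By the second-moment estimate of Section~\ref{app:pairs}, the first term contributes at most $K\Lambda\sqrt V$ to $\Rad(\lce)$. The second contributes at most $\Lambda\sum_y\sqrt{N_y\alpha_y}/\gamma_y\le\Lambda\sqrt{KV}$. Now apply Lemmas~\ref{lem:dev} and \ref{lem:con} to $\min(1,\lce/\ln2)$. When all $N_y=N/K$, this replaces $4(K-1)$ in Proposition~\ref{prop:main} by $2(\sqrt K+1)/\ln2$.

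\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

We use the inequality of \citet{mcdiarmid1989}: if a measurable function $F$ of $N$ independent variables changes by at most $c$ when any one of them is changed, then $F\le\E F+c\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.

\begin{proof}
By continuity, the suprema may be taken over a countable dense set of weights, so they are measurable. Let $\Delta=\sup_f\sum_i[\E\,\ell(f,Z_i)-\ell(f,Z_i)]$, and let $(Z_i')$ be an independent copy of the sample. Exchanging $Z_i$ with $Z_i'$ preserves the joint law. Hence
\[
\E\Delta\le\E\sup_f\sum_i[\ell(f,Z_i')-\ell(f,Z_i)]
=\E\sup_f\sum_i\sigma_i[\ell(f,Z_i')-\ell(f,Z_i)]\le2\,\E\,\Rad(\ell).
\]
Changing one example changes each of $\Delta$ and $\Rad(\ell)$ by at most $1$. Thus $F=\Delta-2\Rad(\ell)$ has $\E F\le0$ and satisfies McDiarmid's condition with $c=3$. Divide the resulting bound by $N$ and use $\frac1N\sum_i\E\,\ell(f,Z_i)=\E_{Z\sim\mathbb P}\,\ell(f,Z)$.
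\end{proof}

\subsection{Proof of Lemma~\ref{lem:con}}\label{app:con}

\begin{proof}
For bounded $A,a:\F\to\mathbb R$ and a single sign $\sigma$,
\begin{align*}
2\,\E_\sigma\sup_f[A(f)+\sigma\psi(a(f))]
&=\sup_{f,f'}\big[A(f)+A(f')+\psi(a(f))-\psi(a(f'))\big]\\
&\le\sup_{f,f'}\big[A(f)+A(f')+|a(f)-a(f')|\big]
=2\,\E_\sigma\sup_f[A(f)+\sigma a(f)].
\end{align*}
In the last step, the symmetry between $f$ and $f'$ lets us drop the absolute value. Conditioning on the other signs, use this to remove $\psi$ from one summand at a time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

\begin{proof}
Write $t_{ik}=t_k(f,Z_i)$, which is bounded in $f$ for a fixed sample. By Eq.~\eqref{eq:clip},
\begin{align*}
\Rad(g)
&\le\E_\sigma\sup_f\sum_{i=1}^N\sigma_i\sum_{k\ne y_i}h(t_{ik})
&&\text{(Lemma~\ref{lem:con} with $\psi=\min(1,\cdot)$)}\\
&\le\sum_{y}\sum_{k\ne y}\E_\sigma\sup_f\sum_{i\in I_y}\sigma_i\,h(t_{ik})
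&&\text{(subadditivity of the supremum)}\\
&\le\sum_{y}\sum_{k\ne y}\E_\sigma\sup_f\frac{(\vw_k-\vw_y)^\top}{\gamma_y}\sum_{i\in I_y}\sigma_i\phi(\vx_i)
&&\text{(Lemma~\ref{lem:con} with $\psi=h$)}\\
&\le\sum_y\frac{2\Lambda(K-1)}{\gamma_y}\,\E_\sigma\Big\|\sum_{i\in I_y}\sigma_i\phi(\vx_i)\Big\|_2
&&\text{($\|\vw_k-\vw_y\|_2\le2\Lambda$).}
\end{align*}
Since the signs are orthonormal, the last norm has second moment $\sum_{i\in I_y}\|\phi(\vx_i)\|_2^2=N_y\alpha_y$. Its mean is therefore at most $\sqrt{N_y\alpha_y}$.
\end{proof}

\end{document}
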